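\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Denoising Arbitrary Point Clouds to Their\\ Nearest-Neighbor Radius via Iterated PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

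\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) is the usual first step in denoising high-dimensional data. Its guarantees need a global structure, such as $k$ communities, and they leave each point with an error of order $\sigma\sqrt{k}$, where $\sigma$ is the noise level per coordinate.

We show that an iterated form of PCA has neither limitation. Let $n$ \emph{arbitrary} points of $\R^d$ be observed in Gaussian noise, with $n\ge d\cdot\poly(1/w)$. In polynomial time we recover every point with error $\OO(\rho_i+\sigma\sqrt{\log n})$, where $\rho_i$ is the distance from the $i$-th \emph{noiseless} point to its $wn$-th nearest noiseless neighbor. We assume no mixture model, rank bound, separation or diameter bound, and both error terms are necessary. The same bound holds for unknown, point-dependent, coordinate-wise independent noise when the points lie in an incoherent low-dimensional subspace.

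The method locates a group holding a $w$ fraction of the data to within $\OO(\sigma\sqrt{\log(1/w)})$, wherever the other noiseless points lie. Earlier algorithms need quasi-polynomial time for this accuracy. It also identifies exactly the outliers that are mixtures of community centers, at the optimal separation $\Theta(\sigma\sqrt{\log n})$, even when they make up most of the data.
\end{abstract}

\section{Introduction}

In many high-dimensional datasets the noise on a point is much longer than the distances between the underlying signals. Pairwise distances then say little, and one applies PCA before clustering, building a neighbor graph or looking for outliers. Mukherjee, Deorkar and Zhang~\cite{MDZ} asked for a general, geometric account of this step that does not depend on the downstream algorithm. They studied the \emph{compression ratio} of a pair of points, which is their distance before PCA divided by their distance after it. For data with $k$ sufficiently distinct communities and noise of order one per coordinate, their bounds say that PCA shrinks intra-community distances from $\sqrt d$ to about $\sqrt k+\sqrt{\log n}$, while the distances between centers survive.

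This account leaves two things open. The first is the term $\sqrt k$. No linear map avoids it, although someone who knew the centers would pay only $\sqrt{\log n}$. The second is the model. The single-cell data that motivate~\cite{MDZ} contain intermediate and merged cells whose signals are shared with no other point. Such data are not a mixture of a few components. One would like a guarantee for each point that depends only on how many other points resemble it.

We prove such a guarantee for a polynomial-time algorithm.

\subsection{Contributions}

Write $x_i=\theta_i+e_i$, where the signals $\theta_1,\dots,\theta_n\in\R^d$ are fixed and the noise vectors $e_i$ are independent, of size $\sigma$ per coordinate.

\paragraph{Denoising without a model for the signals.}
Let $\rho_i(w)$ be the radius of the smallest ball around $\theta_i$ that contains a $w$ fraction of the signals. An oracle that knew the noiseless nearest neighbors of point $i$ could average them, with bias at most $\rho_i(w)$. From the noisy data alone we compute estimates with
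\[
\|\hat\theta_i-\theta_i\|\le C\big(\rho_i(w)+\sigma\sqrt{\log n}\big)\qquad\text{for all } i .
\]
For Gaussian noise this holds for \emph{every} configuration of signals once $n\ge d\,w^{-C}$ (Theorem~\ref{thm:main}). It also holds for the unknown, heteroscedastic noise of~\cite{MDZ} when the signals span an incoherent low-dimensional subspace.

\paragraph{Locating a group among arbitrary other points.}
The main step finds a dense ball of signals however the other signals are placed (Theorem~\ref{thm:list}). For a ball of radius zero this is list-decodable mean estimation with mean-shift outliers. We obtain error $\OO(\sigma\sqrt{\log(1/w)})$ in time polynomial in $d$ and $1/w$, from a number of points linear in $d$.

\paragraph{Outlier detection.}
In the outlier model of~\cite{MDZ} the signal of an outlier is a mixture of the centers. With noise of order one, their guarantee asks that each center be at distance $\gamma\gtrsim k\,d^{1/4}\log n$ from the span of the others, and that at most half of the points be outliers. Under the conditions above we recover all outliers and all communities when $\gamma\gtrsim\sqrt{\log n}$, which is optimal, and the outliers may be a majority (Theorem~\ref{thm:outlier}).

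\paragraph{Organization of the paper.}
Section~\ref{sec:model} gives the models and the results. Section~\ref{sec:alg} describes the iterated PCA algorithm on which they rest. All proofs are in the appendix.

\subsection{Related Works}

Point-by-point guarantees for PCA are known when the signals have low rank~\cite{MDZ,TWW,KSW}, and their error grows polynomially with the rank. Local averaging has been analyzed for signals on a manifold~\cite{SWL}. Nonparametric maximum likelihood denoises general signal configurations~\cite{SG}, but it is not known to be computable in time polynomial in $d$. When \emph{all} signals lie in a few small balls, Gatmiry, Kelner and Lee~\cite{GKL} learn the noisy distribution in quasi-polynomial time.

\paragraph{PCA in clustering tasks.}
Spectral clustering is analyzed in \cite{VW,KK,LZZ,ZZ}, among many others. For $k$ spherical Gaussians, Vempala and Wang~\cite{VW} combine PCA with distance tests and reach separation about $k^{1/4}$. The work closest to ours is that of Liu and Li~\cite{LL}, who reach $(\log k)^{1/2+c}$ in polynomial time by repeatedly tensoring and projecting. Diakonikolas and Kane~\cite{DK} generalize this method and reach $\sqrt{\log k}$ when the distances between centers are comparable. We take the tensor-and-project recursion, and the device of applying it to differences of points, from~\cite{LL}. Both papers rely on the data being a mixture of $k$ components, so that every moment matrix of the signals has rank at most $k$. For arbitrary signals there is no such rank bound. Our main idea is a test, placed between the projections, that does its job.

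\paragraph{Estimation with many outliers.}
List-decodable mean estimation~\cite{CSV} allows a $1-w$ fraction of the \emph{observations} to be arbitrary. Known algorithms reach error $w^{-\varepsilon}$ in time $d^{\poly(1/\varepsilon)}$, and error $\sqrt{\log(1/w)}$ in quasi-polynomial time~\cite{DKS,HL,KSS}. Statistical query algorithms need superpolynomial complexity for the latter~\cite{DKS}. Theorem~\ref{thm:list} shows that this barrier disappears when the outliers also pass through the noise. That mean-shift model has been studied with a majority of inliers~\cite{DIKP,KKLZ}. For a small fraction of inliers we know of no earlier result beyond those for arbitrary observations.

We also borrow some standard tools. Discarding points to control a second moment is the filtering idea of robust statistics~\cite{DKK}. Splitting one Gaussian observation into independent ones is called data fission~\cite{LDWR}. Splitting the coordinates of a product distribution into views appears in~\cite{CR,AHK}, and the incoherence condition for doing so is from~\cite{AHK}.

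\section{Signal-plus-noise model and the denoising guarantee}
\label{sec:model}

We observe $x_i=\theta_i+e_i\in\R^d$ for $i\in[n]$. The signals are deterministic and unknown, and the noise vectors are independent. We fix a resolution $w\in(0,1/2]$ and consider two settings.

\begin{definition}[Noise models]\label{def:model}\leavevmode
\begin{enumerate}
\item \emph{Gaussian model.} Each $e_i$ is $\cN(0,\sigma^2I_d)$ and the signals are arbitrary. We put $\kappa=1/w$.
\item \emph{Product model.} The coordinates of $e_i$ are independent, centered and $\sigma$-sub-Gaussian, meaning $\E e^{\lambda e_{i\ell}}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Their laws are unknown and may depend on both $i$ and $\ell$. The signals are arbitrary points of an unknown subspace $H$ of dimension at most $k$. The \emph{coherence} $\mu$ is the largest diagonal entry of the orthogonal projection onto $H$. We put $\kappa=k/w$.
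\end{enumerate}
\end{definition}

The random vector mixture model of~\cite{MDZ} has $k$ centers and noise coordinates in $[-\alpha,\alpha]$. With or without their outliers, it is a product model with $\sigma=\alpha$. Our algorithms are given $\sigma$ and $w$, and also $k$ in the product model. Running times count operations on real numbers, with Gaussian sampling, singular value decomposition and convex quadratic programming as polynomial-time primitives. The letters $C,c$ denote positive absolute constants that may change from line to line.

Our standing assumption, for a large enough $C$, is
\begin{equation}\label{eq:standing}
n\ge d\,\kappa^{C},\qquad\text{and in the product model also}\qquad \mu\le\frac{1}{C\log^2\kappa}.
\end{equation}
For example, $k$ orthogonal centers with entries $\pm a$ have $\mu=k/d$.

\begin{definition}[Nearest-neighbor radius]
The radius $\rho_i(w)$ is the least $\rho\ge0$ such that $\|\theta_{i'}-\theta_i\|\le\rho$ for at least $wn$ indices $i'\in[n]$.
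\end{definition}

\begin{theorem}[Denoising to the nearest-neighbor radius]\label{thm:main}
In either model, under~\eqref{eq:standing}, a randomized $\poly(n)$-time algorithm outputs $\hat\theta_1,\dots,\hat\theta_n$ such that, with probability at least $1-w$,
\[
\|\hat\theta_i-\theta_i\|\le C\big(\rho_i(w)+\sigma\sqrt{\log n}\big)\qquad\text{for every } i\in[n].
\]
\end{theorem}

We derive this from the following statement.

\begin{theorem}[Locating a dense ball]\label{thm:list}
In either model, under~\eqref{eq:standing}, there is a randomized $\poly(n)$-time algorithm that takes a radius $\tau\ge\tau_0:=C\sigma\sqrt{\log\kappa}$ and outputs a list $\cL\subset\R^d$ with the following property. For any fixed ball of radius $\tau$ containing at least $wn$ signals, with probability at least $1-w^3$ some point of $\cL$ is within $C\tau$ of its center. The list has size $\OO(w^{-1}\log(1/w))$ in the Gaussian model and $\OO(w^{-2}\log^2(1/w))$ in the product model.
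\end{theorem}

A point in a community of at least $wn$ equal signals has $\rho_i(w)=0$. This gives a relative compression statement with no $\sqrt k$ term and no spectral gap.

\begin{corollary}[Relative compression]\label{cor:compression}
On the event of Theorem~\ref{thm:main}, if $i$ and $i'$ belong to communities of size at least $wn$ with centers $c_j$ and $c_{j'}$, possibly equal, then
\[
\big|\,\|\hat\theta_i-\hat\theta_{i'}\|-\|c_j-c_{j'}\|\,\big|\le C\sigma\sqrt{\log n}.
\]
\end{corollary}

Theorem~\ref{thm:main} applies equally to continuous structure. Suppose some of the signals lie on a trajectory, or on any set covered by $m$ balls of radius $\rho$. All but $mwn$ of them have $\rho_i(w)\le2\rho$, whatever the rest of the dataset looks like.

\paragraph{Non-triviality of parameters.}
Neither error term can be dropped, and linear maps do not attain the bound.

\begin{proposition}\label{prop:lower}
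Consider the Gaussian model with $n$ larger than an absolute constant.
\begin{enumerate}
\item Let $w\le1/4$ and $0\le\rho\le\sigma\sqrt d$. For every estimator there are signals with $\max_i\rho_i(w)\le\rho$ on which $\max_i\|\hat\theta_i-\theta_i\|\ge c(\rho+\sigma\sqrt{\log n})$ with probability at least $1/2$.
\item Take $k\le d$ communities of equal size with orthogonal centers of length $\sigma\sqrt k$. Every fixed affine map $f$ has $\frac1n\sum_i\E\|f(x_i)-\theta_i\|^2\ge(k-1)\sigma^2/2$.
\end{enumerate}
\end{proposition}

The sample size is also optimal, up to the exponent of $w$ and a logarithm. Even if the members of a community of size $wn$ are known, its center can only be estimated with error of order $\sigma\sqrt{d/(wn)}$. So Theorem~\ref{thm:main} requires $n\gtrsim d/(w\log n)$.

\subsection{Outlier detection at the optimal separation}

Following~\cite{MDZ}, centers $c_1,\dots,c_k$ are \emph{$\gamma$-spatially unique} if each is at distance at least $\gamma$ from the span of the others.

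\begin{definition}[Mixture model with outliers]\label{def:outlier}
The set $[n]$ is partitioned into communities $V_1,\dots,V_k$, each of size at least $wn$, and a set $\hat V$ of outliers. If $i\in V_j$ then $\theta_i=c_j$. If $i\in\hat V$ then $\theta_i$ is an arbitrary convex combination of the centers in which every weight is at most $2/3$.
\end{definition}

The weights in~\cite{MDZ} are normalized numbers from $[1/2,1]$, so they are at most $2/3$ when $k\ge2$.

\begin{theorem}[Exact outlier detection]\label{thm:outlier}
In Definition~\ref{def:outlier}, with either noise model and under~\eqref{eq:standing}, suppose the centers are $\gamma$-spatially unique with $\gamma\ge C\sigma\sqrt{\log n}$. Then a $\poly(n)$-time algorithm recovers $\hat V$ and the partition $\{V_1,\dots,V_k\}$ exactly, with probability at least $1-w$.
\end{theorem}

The two-point example in the proof of Proposition~\ref{prop:lower} shows that exact recovery is impossible for $\gamma\le c\sigma\sqrt{\log n}$, even with two known orthogonal centers.

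\section{Iterated PCA}
\label{sec:alg}

We describe the algorithm in a setting where each signal is seen several times. Appendix~\ref{app:list} produces such views from a single observation. Making $T$ views multiplies the noise by $\OO(\sqrt T)$, and we need only logarithmically many.

\begin{definition}[Source]
A \emph{$\tau$-source} in $\R^p$ produces independent \emph{draws}. A draw consists of a hidden state $\omega$, which determines a signal $\theta\in\R^p$, and a number of observed \emph{views}. Given $\omega$, the views are independent, and each has mean $\theta$ and covariance at most $\tau^2I$. The law of $\omega$ is arbitrary.
\end{definition}

We learn a test for whether the signal of a draw is close to $0$. Applied to the difference of two points, it decides whether they are neighbors.

Take a draw with $10t$ views from a $1$-source. Add an independent $\cN(0,I_p)$ vector to each view, and call the results $y^b_s$ for $b\in[10]$ and $s\in[t]$. Given matrices $U_1,U_2,\dots$, each with at most $r$ orthonormal columns, define the features
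\begin{equation}\label{eq:features}
z_1^b=y_1^b,\qquad z_{s+1}^b=(U_s^Tz_s^b)\otimes y_{s+1}^b .
\end{equation}
Let $D_s$ be the dimension of $z_s^b$, so that $D_1=p$ and $D_s\le rp$. The test at level $s$ is
\begin{equation}\label{eq:test}
h_s=\one\Big\{\,|\ip{z_s^{2b-1}}{z_s^{2b}}|\le18^s\sqrt{D_s}\ \text{ for } b=1,2,3,4\,\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Iterated PCA with inner-product tests}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} a $1$-source in $\R^p$, accuracy $\delta\in(0,1/2]$.
\STATE $r\gets\lceil9p/\delta^4\rceil$, \quad $N\gets\lceil r^3p/\delta\rceil$, \quad $t\gets\lceil\log_8(2(rp)^{1/4}/\delta)\rceil$
\FOR{$s=1$ {\bfseries to} $t$}
\STATE $\hat M_s\gets$ average of $h_s\,z_s^{9}(z_s^{10})^T$ over $N$ fresh draws \COMMENT{see \eqref{eq:features} and \eqref{eq:test}}
\STATE $U_s\gets$ top $\min\{r,D_s\}$ left singular vectors of $\hat M_s$
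\ENDFOR
\RETURN the test $h=h_1h_2\cdots h_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses $\OO(\log(p/\delta))$ views per draw, and $\poly(p/\delta)$ draws and time.

\begin{theorem}[Guarantee of Algorithm~\ref{alg:main}]\label{thm:filter}
There is an absolute constant $K\ge1$ such that, for every $1$-source, with probability at least $1-\delta$ the returned test behaves as follows on a fresh draw.
\begin{enumerate}
\item[(a)] $\Pr[h=1\mid\omega]\ge7/8$ whenever $\|\theta\|\le1$.
\item[(b)] $\E[h\|\theta\|^2]\le K^2\sqrt p$.
\item[(c)] $\Pr[h=1\text{ and }|\ip{u}{\theta}|\ge K]\le\delta$ for every unit vector $u$.
\end{enumerate}
\end{theorem}

Part (c) does not say that accepted signals are short, and no test could ensure that. With $T$ Gaussian views, signals with $1\ll\|\theta\|^2\ll\sqrt p/T$ that are spread over all directions cannot be told from $0$. Part (c) says that the long accepted signals have no common direction, so they cancel when we average.

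\paragraph{Limitations.}
The exponent in~\eqref{eq:standing} is large and we have not optimized it. We report no experiments. The bounds of~\cite{MDZ} need only $n=\Omega(d)$ and no incoherence, and they concern a single PCA and a much simpler outlier score, which we do not analyze. In the Gaussian model we need to know $\sigma$ exactly, whereas in the product model an upper bound is enough.

\appendix

\section{Organization of the appendix}

Section~\ref{app:primary} proves Theorem~\ref{thm:filter}. Section~\ref{app:list} deduces Theorem~\ref{thm:list}, first for sources and then for each noise model. Section~\ref{app:rest} proves Theorems~\ref{thm:main} and~\ref{thm:outlier} and Proposition~\ref{prop:lower}. Section~\ref{app:future} lists open questions.

\section{Primary theorem and proof}
\label{app:primary}

\paragraph{High-level idea.}
Tensoring with a new view multiplies the noise by a constant and the signal by its length. So after logarithmically many levels a signal of length $K$ is far above the noise, provided the projections in between do not lose it. The tests ensure that they do not. In dimension $rp$, the inner product of two independent noise vectors has size only about $\sqrt{rp}$. Hence the signals that pass a test have a second moment matrix of trace about $\sqrt{rp}$, and its $(r+1)$-st eigenvalue is at most about $\sqrt{p/r}$. For polynomially large $r$ this is negligible, whatever the law of the signals.

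\subsection{Definitions and notations}

Fix a hidden state $\omega$ with signal $\theta$. After the Gaussian vectors are added, each view has the form
\begin{equation}\label{eq:view}
y=\theta+\xi+g,\qquad \E\xi=0,\quad \E\xi\xi^T\preceq I,\quad g\sim\cN(0,I),
\end{equation}
and all the $\xi$'s and $g$'s are independent. For a multilinear map $F$ from $(\R^p)^s$ to a Euclidean space, put
\[
\|F\|_\theta^2=\E\|F(\theta+g_1,\dots,\theta+g_s)\|^2 ,
\]
where $g_1,\dots,g_s$ are independent standard Gaussian vectors. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

By~\eqref{eq:features} we have $z_s^b=\Phi_s(y_1^b\otimes\dots\otimes y_s^b)$, where $\Phi_1=I_p$ and $\Phi_{s+1}=(U_s^T\Phi_s)\otimes I_p$. Each $\Phi_s$ has $D_s$ orthonormal rows and depends only on $U_1,\dots,U_{s-1}$. Define
\[
\phi_s=\Phi_s\theta^{\otimes s},\qquad
\Gamma_s=\Phi_s(I+\theta\theta^T)^{\otimes s}\Phi_s^T,\qquad
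\pi_s=\Pr[h_s=1\mid\omega].
\]
We have $\E[yy^T\mid\omega]\preceq2I+\theta\theta^T$, and tensor products preserve the order on positive semidefinite matrices. Therefore
\begin{equation}\label{eq:moments}
\E[z_s^b\mid\omega]=\phi_s,\qquad \E[z_s^b(z_s^b)^T\mid\omega]\preceq2^s\Gamma_s,\qquad \phi_s\phi_s^T\preceq\Gamma_s .
\end{equation}

\subsection{Pre PCA features}

We first show that a multilinear function of the views is rarely much smaller than its root mean square. The bound is in the spirit of~\cite{CW}, but thanks to multilinearity its exponent does not depend on the degree.

\begin{lemma}\label{lem:negative}
There is an absolute constant $C_0\ge1$ such that, for independent $y_1,\dots,y_s$ of the form~\eqref{eq:view} and every multilinear $F$,
\[
\E\|F(y_1,\dots,y_s)\|^{-1/2}\le C_0^s\,\|F\|_\theta^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=\beta+\lambda g$ with $g$ a standard normal number and $\beta^2+\lambda^2=1$. On $[-1/2,1/2]$ the law of $Z$ has a density bounded by an absolute constant. Indeed, either $|\lambda|\ge1/2$, or $|\beta|\ge3/4$ and the density there is at most $|\lambda|^{-1}e^{-1/(32\lambda^2)}$. Hence $\E|Z|^{-1/2}\le C$.

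Next let $F$ be a matrix, $b$ a fixed vector and $V=\|b\|^2+\|F\|_F^2$. In the singular vector bases of $F$,
\[
\|b+Fg\|^2=\sum_\ell(\beta_\ell+\lambda_\ell g_\ell)^2=V\sum_\ell q_\ell Z_\ell^2,
\]
where the weights $q_\ell=(\beta_\ell^2+\lambda_\ell^2)/V$ sum to $1$ and each $Z_\ell$ is as above. Convexity of $x\mapsto x^{-1/4}$ gives
\begin{equation}\label{eq:gaussneg}
\E\|b+Fg\|^{-1/2}\le V^{-1/4}\sum_\ell q_\ell\,\E|Z_\ell|^{-1/2}\le C\max\{\|b\|,\|F\|_F\}^{-1/2}.
\end{equation}

For $s=1$, put $a=\|F\theta\|$ and $f=\|F\|_F$, so that $\|F\|_\theta^2=a^2+f^2$. Apply~\eqref{eq:gaussneg} with $b=F\theta+F\xi$. If $a\le f$, the bound $Cf^{-1/2}$ suffices. If $a>f$, then $\Pr[\|F\xi\|\ge a/2]\le4f^2/a^2$, and so
\[
\E\|Fy\|^{-1/2}\le C(a/2)^{-1/2}+Cf^{-1/2}\cdot4f^2/a^2\le6Ca^{-1/2}.
\]

For $s>1$, condition on $y_1,\dots,y_{s-1}$. The matrix $F(y_1,\dots,y_{s-1},\cdot)$ has $\|\cdot\|_\theta$-norm equal to the Frobenius norm of
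\[
F'(y_1,\dots,y_{s-1}):=F(y_1,\dots,y_{s-1},\cdot)\,(I+\theta\theta^T)^{1/2}.
\]
The case $s=1$ bounds the conditional expectation by $C_0\|F'(y_1,\dots,y_{s-1})\|_F^{-1/2}$. The map $F'$ is multilinear and $\|F'\|_\theta=\|F\|_\theta$, so induction finishes the proof.
\end{proof}

Put $C_1=\sqrt{18}\,C_0^2$ and $\Lambda_s=C_1^{2s}\sqrt{D_s}$.

\begin{lemma}\label{lem:test}
For every choice of $U_1,\dots,U_{s-1}$ and every $\omega$,
\[
\pi_s\|\phi_s\|^2\le\Lambda_s\qquad\text{and}\qquad \pi_s(\tr\Gamma_s)^2\le D_s\Lambda_s^2 .
\]
If $\|\theta\|\le1$, then also $\pi_s\ge1-4\cdot36^{-s}$.
\end{lemma}

\begin{proof}
The statistic $Q=\ip{z_s^{2b-1}}{z_s^{2b}}$ is multilinear in $2s$ views, and $\|Q\|_\theta^2=\tr(\Gamma_s^2)$. By Lemma~\ref{lem:negative} and Markov's inequality,
\[
\Pr\big[|Q|\le18^s\sqrt{D_s}\ \big|\ \omega\big]\le C_0^{2s}\Big(\frac{18^s\sqrt{D_s}}{\|\Gamma_s\|_F}\Big)^{1/2}=\Big(\frac{\Lambda_s}{\|\Gamma_s\|_F}\Big)^{1/2}.
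\]
The four statistics in~\eqref{eq:test} are independent given $\omega$, so $\pi_s\le\min\{1,\Lambda_s^2/\|\Gamma_s\|_F^2\}$. Thus $\pi_s\|\Gamma_s\|_F\le\Lambda_s$ and $\pi_s\|\Gamma_s\|_F^2\le\Lambda_s^2$. The first two claims follow because $\|\phi_s\|^2\le\|\Gamma_s\|_F$ by~\eqref{eq:moments} and $(\tr\Gamma_s)^2\le D_s\|\Gamma_s\|_F^2$.

If $\|\theta\|\le1$, then $\E[yy^T\mid\omega]\preceq3I$ and so $\E[z_s^b(z_s^b)^T\mid\omega]\preceq3^sI$. Hence $\E[Q^2\mid\omega]\le9^sD_s$, and each statistic exceeds its threshold with probability at most $36^{-s}$.
\end{proof}

\subsection{Post PCA features}

Let $M_s=\E[\pi_s\phi_s\phi_s^T]$, where the expectation is over $\omega$.

\begin{lemma}\label{lem:pca}
With probability at least $1-\delta$, for every $s\le t$ and every unit vector $b$ orthogonal to the columns of $U_s$, we have $b^TM_sb\le(2C_1)^{2s}\delta^2$.
\end{lemma}

\begin{proof}
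Condition on $U_1,\dots,U_{s-1}$. Given $\omega$, the variables $h_s$, $z_s^9$ and $z_s^{10}$ are independent. By~\eqref{eq:moments} and Lemma~\ref{lem:test}, $\E\hat M_s=M_s$ and
\[
\E\|\hat M_s-M_s\|_F^2\le\frac{\E[\pi_s\,4^s(\tr\Gamma_s)^2]}{N}\le\frac{4^s\,rp\,\Lambda_s^2}{N}\le\frac{4^s\delta\Lambda_s^2}{r^2}.
\]
So $\|\hat M_s-M_s\|\le4^s\Lambda_s/r$ except with probability $4^{-s}\delta$, and these probabilities sum to less than $\delta$. Lemma~\ref{lem:test} also gives $\tr M_s\le\Lambda_s$, so the $(r+1)$-st eigenvalue of $M_s$ is at most $\Lambda_s/r$. Now $\|b^T\hat M_s\|$ is at most the $(r+1)$-st singular value of $\hat M_s$. By Weyl's inequality,
\[
b^TM_sb\le\frac{\Lambda_s}{r}+2\|\hat M_s-M_s\|\le\frac{3\cdot4^s\Lambda_s}{r}\le3(2C_1)^{2s}\sqrt{p/r}\le(2C_1)^{2s}\delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

Let $K=8C_1$, and fix $U_1,\dots,U_t$ satisfying Lemma~\ref{lem:pca}. Write $\pi=\Pr[h=1\mid\omega]$, so that $\pi\le\pi_s$ for all $s$. Part (a) follows from Lemma~\ref{lem:test}, since $\sum_{s\ge1}4\cdot36^{-s}<1/8$. Part (b) is the case $s=1$ of the same lemma, since $\phi_1=\theta$ and $D_1=p$.

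For (c), let $\Omega=\{|\ip u\theta|\ge K\}$ and define
\[
v_s=\E\big[\pi\,\one_\Omega\,\ip u\theta^{-s}\phi_s\big].
\]
We have $\|v_1\|\ge\ip u{v_1}=\E[\pi\one_\Omega]$, which is the probability we want to bound. At the last level, Cauchy--Schwarz and Lemma~\ref{lem:test} give
\[
\|v_t\|\le K^{-t}\sqrt{\Lambda_t}\le8^{-t}(rp)^{1/4}\le\delta/2 .
\]
Since $\phi_{s+1}=(U_s^T\phi_s)\otimes\theta$, we have $(I\otimes u^T)v_{s+1}=U_s^Tv_s$, and hence $\|v_{s+1}\|\ge\|U_s^Tv_s\|$. For a unit vector $b$ orthogonal to the columns of $U_s$, Lemma~\ref{lem:pca} gives
\[
|\ip b{v_s}|\le K^{-s}\,\E\big[\pi_s|\ip b{\phi_s}|\big]\le K^{-s}\sqrt{b^TM_sb}\le4^{-s}\delta .
\]
Therefore $\|v_s\|\le\|v_{s+1}\|+4^{-s}\delta$. Summing over $s<t$ yields $\E[\pi\one_\Omega]\le\delta/2+\delta/3$. \qed

\section{Independent views and proof for locating a dense ball}
\label{app:list}

\subsection{Preliminaries}

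We use Chernoff bounds for sampling without replacement, and the following standard estimates.

\begin{fact}[{\cite[Sections 4.4 and 4.6]{Ver}}]\label{fact:norm}
Let $E$ have at most $d$ rows and independent centered $\sigma$-sub-Gaussian entries, and let $\Pi$ be a fixed orthogonal projection of rank at most $m$. Then $\|E\Pi\|\le C\sigma\sqrt{d+m+\log(1/\eta)}$ with probability at least $1-\eta$. (This is the usual net argument, as $u^TEv$ is $\sigma$-sub-Gaussian for unit $u,v$.) If $G$ is a $D\times m$ standard Gaussian matrix, then $\|GG^T-mI\|\le C(\sqrt{mD}+D)$ with probability at least $1-2e^{-D}$.
\end{fact}

\begin{fact}[Matrix Chernoff bound~\cite{Tro}]\label{fact:chernoff}
Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\mu$, with $\E Y=aI$. Then $\Pr[\lambda_{\min}(Y)\le a/2]\le k\,e^{-a/(8\mu)}$.
\end{fact}

Replacing $w$ by $cw$ changes only the constants in Theorem~\ref{thm:list}. So we may assume that $w$ is below a small constant, and it suffices to prove failure probability $\OO(w^4)$.

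\subsection{Locating a dense ball from a source}

\begin{lemma}\label{lem:source}
Given a $\tau$-source in dimension at most $p$ with $T=\OO(\log(p/w))$ views, one can use $\poly(p/w)$ draws and time to output $\OO(w^{-1}\log(1/w))$ points with the following property. For any fixed $\theta^*$ with $\Pr[\|\theta-\theta^*\|\le\tau]\ge w$, with probability at least $1-2w^4$ one of the points is within $C\tau$ of $\theta^*$.
\end{lemma}

\begin{proof}
Set one view of every draw aside. From two independent draws, a \emph{pivot} $P$ and a \emph{partner} $P'$, form the differences $(y'-y)/(2\tau)$ of the remaining views. This is a $1$-source with signal $(\theta'-\theta)/(2\tau)$. Run Algorithm~\ref{alg:main} on it with $\delta=w^8/p$, and fix a test $h$ satisfying Theorem~\ref{thm:filter}.

A \emph{trial} takes a fresh pivot and $N'=\lceil Cp/w^3\rceil$ fresh partners. It outputs the average of the set-aside views $y_0'$ of the partners accepted by $h$, or $0$ if there are none. We show that a trial lands within $C\tau$ of $\theta^*$ with probability at least $w/4$. Then $\lceil16w^{-1}\log(1/w)\rceil$ trials suffice.

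Let $S$ be the event that the pivot's signal is within $\tau$ of $\theta^*$. Conditioning on the pivot, including its hidden state, put
\[
a(P)=\E[h\mid P],\qquad m(P)=\E[h(\theta'-\theta^*)\mid P],\qquad q(P)=\E[h\|\theta'-\theta^*\|^2\mid P].
\]
By part (b), $\E[\one_S\,q]\le C\tau^2\sqrt p$. Let $u(P)$ be a unit vector in the direction of $m(P)$, and let $\Omega_P$ be the event $|\ip{u(P)}{\theta'-\theta^*}|\ge3K\tau$. Then
\[
\|m(P)\|\le3K\tau\,a(P)+b(P),\qquad b(P):=\E\big[h\,\one_{\Omega_P}\|\theta'-\theta^*\|\ \big|\ P\big].
\]

Part (c) concerns a fixed direction, whereas $u(P)$ depends on the pivot. We decouple them with a second, independent pivot $\tilde P$, whose signal is $\tilde\theta$. Let $\omega'$ be the hidden state of the partner, and let $f(P,\omega')=\one_S\one_{\Omega_P}\E[h\mid P,\omega']$. If $f(\tilde P,\omega')>0$, then $\|\tilde\theta-\theta^*\|\le\tau$. Therefore
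\[
f(P,\omega')f(\tilde P,\omega')\le\E[h\mid\tilde P,\omega']\cdot\one\{|\ip{u(P)}{\theta'-\tilde\theta}|\ge2K\tau\}.
\]
For each fixed $P$, part (c) bounds the expectation of the right side by $\delta$. By Jensen's inequality, $(\E f)^2\le\E_{\omega'}(\E_Pf)^2\le\delta$. Cauchy--Schwarz now gives
\[
\E[\one_S\,b]\le(\E f)^{1/2}\,(\E[\one_S\,q])^{1/2}\le C\tau(p\delta)^{1/4}=C\tau w^2 .
\]

Condition on $S$, which has probability at least $w$. By Markov's inequality, each of $b\le C\tau w$ and $q\le C\tau^2\sqrt p/w$ fails with probability at most $1/8$. By part (a), a pair whose two signals lie in the ball is rejected with probability at most $1/8$. So $a\ge w/2$ fails with probability at most $1/4$, and all three bounds hold with probability at least $1/2$.

For such a pivot, $h(y_0'-\theta^*)$ has mean $m(P)$ and second moment at most $q+\tau^2p\le C\tau^2p/w$. By Chebyshev's inequality, with probability at least $1/2$ its average over the $N'$ partners is within $\tau w$ of $m(P)$ and the accepted fraction is at least $a/2$. The output is then within $(3K\tau a+C\tau w)/(a/2)\le C\tau$ of $\theta^*$.
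\end{proof}

In the next two subsections we fix a ball of radius $\tau$ and center $\theta^*$. We write $S$ for the set of indices whose signals it contains, so $|S|\ge wn$, and $\bar\theta_A$ for the mean signal over a set $A$ of indices.

\subsection{Proof of Theorem~\ref{thm:list} in the Gaussian model}

\paragraph{Making views.}
One observation $x\sim\cN(\theta,\sigma^2I)$ yields independent views $y_a\sim\cN(\theta,\tau_a^2I)$ whenever
\begin{equation}\label{eq:budget}
\textstyle\sum_a\tau_a^{-2}\le\sigma^{-2}.
\end{equation}
By adding noise to $x$ we may assume equality. Draw independent $\zeta_a\sim\cN(0,\tau_a^2I)$ and put $y_a=x+\zeta_a-\sigma^2\sum_b\tau_b^{-2}\zeta_b$. These vectors are jointly Gaussian, and the covariance of $y_a$ and $y_b$ is $(\sigma^2+\tau_a^2\one_{a=b}-2\sigma^2+\sigma^2)I$, as required.

Applying Lemma~\ref{lem:source} directly would need $\poly(d)$ points. To keep the sample size linear in $d$, we first reduce the dimension by local PCA.

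\begin{lemma}[Halving the dimension]\label{lem:halve}
Let $n\ge D\ge w^{-40}$. Suppose we have two independent $\cN(\theta_i,I_D)$ views $y_i,y_i'$ of each of $n$ signals, and that the signals in a fixed set $S$ of size at least $wn$ have diameter at most $2$. In polynomial time one can find a subspace $W$ of dimension $\lfloor D/2\rfloor$ such that, with probability $1-\OO(D^{-0.1})$,
\[
\dist(\bar\theta_S,W)^2\le Cw^{-1}\big(D^{-0.2}+\sqrt{D/n}\big).
\]
\end{lemma}

\begin{proof}
Choose $\lceil D^{0.05}\rceil$ independent uniform indices. For each chosen $j$, form
\[
A=\{i:\|y_i-y_j\|^2\le2D+D^{0.6}\},
\]
and compute the mean and the top $r=\lceil D^{0.9}\rceil$ principal components of $\{y_i':i\in A\}$. As $D$ is large, there are at most $D/2$ of these vectors in total. Let $W$ be a subspace of dimension $\lfloor D/2\rfloor$ containing them. Except with probability $\exp(-D^{0.025})$, some chosen $j$ lies in $S$. Fix such a $j$.

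For $i\ne j$ and $b_i=\|\theta_i-\theta_j\|^2$, the variable $\|y_i-y_j\|^2$ has mean $2D+b_i$ and variance $8D+8b_i$. By Chebyshev's inequality, $\Pr[i\notin A]\le CD^{-0.2}$ for $i\in S$, and $\Pr[i\in A]\le32(D+b_i)/b_i^2$ when $b_i\ge2D^{0.6}$. In particular $b_i\Pr[i\in A]\le CD^{0.6}$ for all $i$. By Markov's inequality, with probability $1-\OO(D^{-0.1})$,
\[
|S\setminus A|\le D^{-0.1}|S|\qquad\text{and}\qquad\sum_{i\in A}b_i\le nD^{0.7}.
\]

Condition on such a set $A$. Write $Y=\Theta+G$ for the matrix with columns $y_i'$, $i\in A$, and its signal and noise parts, each centered across columns. Then $GG^T$ is distributed as for a $D\times(|A|-1)$ standard Gaussian matrix. Apply Fact~\ref{fact:norm} to $GG^T$, and to the noise restricted to the row space of $\Theta$. With probability $1-\OO(e^{-D})$, every unit vector $u$ satisfies
\[
\big|\|Y^Tu\|^2-(|A|-1)-\|\Theta^Tu\|^2\big|\le C\sqrt{nD}+C\sqrt D\,\|\Theta^Tu\|\le\tfrac12\|\Theta^Tu\|^2+C\sqrt{nD}.
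\]
Since $\|\Theta\|_F^2\le nD^{0.7}$, we have $\lambda_{r+1}(\Theta\Theta^T)\le nD^{-0.2}$. By the min--max principle, every unit $u\perp W$ therefore satisfies $\|\Theta^Tu\|^2\le C(nD^{-0.2}+\sqrt{nD})$. Hence
\[
\ip{u}{\bar\theta_{S\cap A}-\bar\theta_A}^2\le\frac{\|\Theta^Tu\|^2}{|S\cap A|}\le Cw^{-1}\big(D^{-0.2}+\sqrt{D/n}\big).
\]
Finally, $\|\bar\theta_S-\bar\theta_{S\cap A}\|\le2D^{-0.1}$. Also, the mean of the $y_i'$ over $A$ lies in $W$ and is within $C\sqrt{D/(wn)}$ of $\bar\theta_A$, except with probability $e^{-D}$. The three bounds together prove the lemma.
\end{proof}

\paragraph{Completing the proof.}
Let $p=\lceil w^{-40}\rceil$, $d_1=d$ and $d_{\ell+1}=\lfloor d_\ell/2\rfloor$. For every $\ell$ with $d_\ell>p$, make two views of each point with variance
\[
\tau_\ell^2=\tau^2\min\{d_\ell,\,d/d_\ell\}^{0.1}\ge\tau^2 .
\]
Make also the $T=\OO(\log(1/w))$ views of variance $\tau^2$ that Lemma~\ref{lem:source} needs. The sum $\sum_\ell\tau_\ell^{-2}$ is bounded by two geometric series and is $\OO(\tau^{-2})$. So~\eqref{eq:budget} holds for $\tau\ge\tau_0$.

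Start from $W_1=\R^d$. While $d_\ell>p$, project the views of round $\ell$ onto $W_\ell$, divide them by $\tau_\ell$, and apply Lemma~\ref{lem:halve} to obtain $W_{\ell+1}\subset W_\ell$. The views of different rounds are independent, and the total failure probability is $\OO(p^{-0.1})=\OO(w^4)$. The subspaces are nested, so the squared losses add. The last subspace $W$ thus satisfies
\[
\dist(\bar\theta_S,W)^2\le\frac{C\tau^2}{w}\sum_{\ell:\,d_\ell>p}\Big(d_\ell^{-0.1}+(d_\ell/d)^{0.4}\sqrt{d/n}\Big)\le\frac{C\tau^2}{w}\big(w^4+\sqrt{d/n}\big)\le C\tau^2 .
\]
Hence $\dist(\theta^*,W)\le C\tau$.

Now run Lemma~\ref{lem:source} in $W$. A draw consists of the remaining $T$ views of a uniformly random index, projected onto $W$. These draws can be coupled to agree with independent draws from a $\tau$-source unless an index repeats. A repeat has probability at most $\poly(1/w)/n\le w^4$. So, with probability $1-\OO(w^4)$, some output is within $C\tau$ of the projection of $\theta^*$, and hence of $\theta^*$. \qed

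\subsection{Proof of Theorem~\ref{thm:list} in the product model}

Here the views come from disjoint blocks of coordinates. We must learn linear maps under which the blocks have a common mean.

\paragraph{Making blocks.}
Let $T=\OO(\log\kappa)$ and $N_0=\poly(\kappa)$ be the numbers of views and draws used by Lemma~\ref{lem:source} with parameters $k$ and $w/3$. Assign the coordinates independently and uniformly to $2T$ blocks. Apply Fact~\ref{fact:chernoff} to the outer products of the rows of an orthonormal basis matrix of $H$. Except with probability $2Tk\,e^{-1/(16T\mu)}\le w^4$, every block $B$ satisfies
\begin{equation}\label{eq:embed}
\|\theta\|\le L\|\theta_B\|\quad\text{for all }\theta\in H,\qquad L:=2\sqrt T .
\end{equation}
So on $H$, the whole vector is a linear function of any one block, with norm at most $L$.

Let $J$ be the union of the first $T$ blocks and $J'$ the union of the others. We produce a list containing a point within $C\tau$ of $\theta^*_J$. We do the same with $J$ and $J'$ exchanged, and output all concatenations.

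Split $[n]$ into a uniformly random set $I_1$ of size $\lfloor n/2\rfloor$ and its complement $I_2$. Except with probability $2e^{-cwn}$, each contains at least $wn/3$ elements of $S$. Let $X=\Theta+E$ be the data matrix on $I_1$. Subscripts on these matrices select rows.

\paragraph{Aligning the blocks.}
Let $\Pi$ project onto the row space of $X_{J'}$, and $\Pi_0$ onto the row space of $\Theta$. Both have rank at most $d$, and $\Pi$ is independent of $E_J$. By Fact~\ref{fact:norm}, with probability $1-\OO(w^4)$,
\[
\|E_J\Pi\|\le\beta,\qquad\|E\Pi_0\|\le\beta,\qquad\|E\|\le C\sigma\sqrt n,\qquad\text{where }\beta:=C\sigma\sqrt{d+\log(1/w)}.
\]
The next lemma says that a linear relation among the signals can be checked after projecting by $\Pi$, which removes most of the noise. This is the method of instrumental variables.

\begin{lemma}\label{lem:iv}
On these events, if $b\in\R^J$ has $\|b\|\le4L$ and $\|\Pi X_J^Tb\|\le3L\beta$, then
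$\|\Theta_J^Tb\|^2\le\Upsilon^2:=CL^4\beta\sigma\sqrt n$.
\end{lemma}

\begin{proof}
Let $z=\Theta_J^Tb$. Then $\|\Pi z\|\le3L\beta+4L\beta$. By~\eqref{eq:embed} we can write $z=\Theta_{J'}^Tb'$ with $\|b'\|\le4L^2$. Let $\zeta=E_{J'}^Tb'$. The vector $z+\zeta=X_{J'}^Tb'$ is in the range of $\Pi$, and $z$ is in the range of $\Pi_0$. Hence
\[
\|z\|^2=\ip{\Pi z}{z+\zeta}-\ip z\zeta\le49L^2\beta^2+7L\beta\cdot4L^2C\sigma\sqrt n+4L^2\beta\|z\| .
\]
The claim follows because $\beta\le C\sigma\sqrt n$.
\end{proof}

Let $U$ consist of the top $\min\{k,|J|\}$ left singular vectors of $X_J\Pi$. Since $\Theta$ has rank at most $k$, every unit $b$ orthogonal to them has $\|\Pi X_J^Tb\|\le\beta$. Lemma~\ref{lem:iv} gives $\|(I-UU^T)\Theta_J\|\le\Upsilon$. Averaging over $S\cap I_1$,
\begin{equation}\label{eq:outside}
\|(I-UU^T)\theta^*_J\|\le\tau+\Upsilon\sqrt{3/(wn)}\le2\tau .
\end{equation}
Here and below we use that $\Upsilon^2/n\le CT^2\sigma^2\sqrt{(d+\log(1/w))/n}$. By~\eqref{eq:standing}, this is smaller than $\sigma^2$ times any prescribed power of $1/\kappa$.

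For each block $B\subset J$, let $R_B$ minimize the ridge objective
\[
\|(U^TX_J-RX_B)\Pi\|_F^2+\beta^2\|R\|_F^2 .
\]
The minimizer is linear in the response. So for every unit vector $v$, the vector $R_B^Tv$ minimizes $\|\Pi X_J^T(Uv-a)\|^2+\beta^2\|a\|^2$ over vectors $a$ supported on $B$. By~\eqref{eq:embed} there is such an $a$ with $\|a\|\le L$ and $\Theta_J^T(Uv-a)=0$. Its objective value is at most $(1+L)^2\beta^2+L^2\beta^2\le9L^2\beta^2$. Thus $\|R_B^Tv\|\le3L$, and $b=Uv-R_B^Tv$ satisfies the hypotheses of Lemma~\ref{lem:iv}. We conclude that
\begin{equation}\label{eq:aligned}
\|R_B\|\le3L,\qquad\|U^T\Theta_J-R_B\Theta_B\|\le\Upsilon .
\end{equation}

\paragraph{Completing the proof.}
We run Lemma~\ref{lem:source} on the following draws. Pick $i\in I_2$ uniformly, and use the $T$ views
\[
R_Bx_{i,B}+\sigma g_B,\qquad B\subset J,
\]
where the $g_B$ are fresh standard Gaussian vectors. Compare these with the ideal views $U^T\theta_{i,J}+R_Be_{i,B}+\sigma g_B$. Condition on the blocks, on $I_1$ and on $X$. The ideal views are then independent given $i$, with mean $U^T\theta_{i,J}$ and covariance at most $(9L^2+1)\sigma^2I\preceq\tau^2I$. Up to a repeated index, which has probability $\OO(N_0^2/n)\le w^4$, they are independent draws from a $\tau$-source. On these draws, with probability $1-\OO(w^4)$, some output $z$ is within $C\tau$ of $U^T\theta^*_J$. Then $Uz$ is within $C\tau$ of $\theta^*_J$ by~\eqref{eq:outside}.

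It remains to compare the actual and the ideal views. For a drawn index $i$, consider the signal matrix on $I_1\cup\{i\}$. Let $\lambda_i$ be the $i$-th diagonal entry of the projection onto its row space. For every matrix $G$,
\[
\|G\theta_i\|^2\le\lambda_i\big(\|G\Theta\|^2+\|G\theta_i\|^2\big).
\]
The diagonal entries of this projection sum to at most $k$, and given the set $I_1\cup\{i\}$ the index $i$ is uniform in it. So $\E\lambda_i\le2k/n$. With probability at least $1-w^4$, the sum of $\lambda_i$ over the $N_0$ draws is at most $2kN_0/(nw^4)\le1/2$. By~\eqref{eq:aligned}, the differences $U^T\theta_{i,J}-R_B\theta_{i,B}$ over all draws and blocks then have total squared length at most
\[
\frac{4TkN_0\Upsilon^2}{nw^4}\le\sigma^2w^8 .
\]
Given everything except the $g_B$, the actual and the ideal views are Gaussian with covariance $\sigma^2I$, and their means differ by these shifts. Their total variation distance is thus at most $w^4$. \qed

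\section{Proofs for the denoising and outlier detection theorems}
\label{app:rest}

\begin{lemma}[Choosing from a list]\label{lem:select}
Let $\cL$ be a list of at most $n^2$ points, independent of $e_i$, and let $z_i$ be the point of $\cL$ nearest to $x_i$. With probability at least $1-n^{-3}$,
$\|z_i-\theta_i\|\le\dist(\theta_i,\cL)+C\sigma\sqrt{\log n}$.
\end{lemma}

\begin{proof}
With this probability, $\ip{e_i}{z-z'}\le\lambda\|z-z'\|$ for all $z,z'\in\cL$, where $\lambda=C\sigma\sqrt{\log n}$. Let $z^*\in\cL$ be nearest to $\theta_i$, and put $a=\|z_i-\theta_i\|$ and $a^*=\|z^*-\theta_i\|$. Expanding $\|z_i-x_i\|^2\le\|z^*-x_i\|^2$ gives $a^2-(a^*)^2\le2\ip{e_i}{z_i-z^*}\le2\lambda(a+a^*)$. So $a\le a^*+2\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=C\sigma\sqrt{d+\log n}$, so that all $\|e_i\|\le R$ with probability $1-\OO(1/n)$. Split the data at random into two halves. On each half, run Theorem~\ref{thm:list} with resolution $w/3$ and radii $\tau_0,2\tau_0,4\tau_0,\dots$, stopping at the first radius above $R$, and merge the lists. For each $i$, let $z_i$ be the point nearest to $x_i$ in the list of the \emph{other} half. Output the projection $\hat\theta_i$ of $z_i$ onto the ball of radius $R$ around $x_i$. This ball contains $\theta_i$, so
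\[
\|\hat\theta_i-\theta_i\|\le\min\{\|z_i-\theta_i\|,\,2R\}.
\]

For the analysis, write $\rho_i=\rho_i(w)$. Go through the closed balls $B(\theta_i,\rho_i)$ in order of increasing radius, and keep a ball if it is disjoint from those already kept. At most $1/w$ balls are kept, and they do not depend on the noise. For every $i$ there is a kept ball $B(\theta_j,\rho_j)$ with $\rho_j\le\rho_i$ and $\|\theta_i-\theta_j\|\le2\rho_i$.

Except with probability $\OO(1/n)$, every kept ball contains at least $wn/3$ signals from each half. For each kept ball with $\rho_j\le R$, some radius that we used lies between $\rho_j$ and $2\rho_j+\tau_0$. So, except with probability $2w^{-1}(w/3)^3$, both lists contain a point within $C(\rho_j+\tau_0)$ of $\theta_j$ for all such $j$.

Now take any $i$ and its kept ball. If $\rho_j>R$, the error is at most $2R\le2\rho_i$. Otherwise Lemma~\ref{lem:select} bounds it by $2\rho_i+C(\rho_i+\tau_0)+C\sigma\sqrt{\log n}$, and $\tau_0\le C\sigma\sqrt{\log n}$ because $\kappa\le n$. The failure probabilities sum to less than $w$. \qed

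\subsection{Proof of Theorem~\ref{thm:outlier}}

It suffices to identify $\hat V$. The other points are then grouped by thresholding distances, using Corollary~\ref{cor:compression} with resolution $w/2$.

Split the data at random into three nearly equal parts $I_1,I_2,I_3$. We classify the points of $I_3$, and then rotate the roles. On $I_1$, compute a list $\cL$ by Theorem~\ref{thm:list} with resolution $w/4$ and radius $\tau_0$. For $i\in I_2$, let $z_i$ be the point of $\cL$ nearest to $x_i$. Put $\varepsilon=C\sigma\sqrt{\log n}$ and assume $\gamma\ge70\varepsilon$. For each $z\in\cL$, look for a vector $u_z$ with $\|u_z\|\le1$ and
\begin{equation}\label{eq:program}
\begin{aligned}
\ip{u_z}{x_i-z}&\le2\varepsilon&&\text{for all } i\in I_2,\\
\ip{u_z}{x_i-z}&\le-20\varepsilon&&\text{for all } i\in I_2\text{ with }\|z_i-z\|>2\varepsilon .
\end{aligned}
\end{equation}
Declare $i\in I_3$ clean if $\ip{u_z}{x_i-z}\ge-2\varepsilon$ for some $z$ for which $u_z$ exists. Otherwise declare it an outlier.

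Let $u_j^*$ be the unit vector along the component of $c_j$ orthogonal to the other centers. Except with probability $k(w/4)^3+\OO(1/n)$, all of the following hold.
\begin{enumerate}
\item Every community has at least $wn/4$ points in each part, and every center is within $\varepsilon$ of $\cL$.
\item $\|z_i-c_j\|\le\varepsilon$ for all $i\in V_j\cap I_2$, by Lemma~\ref{lem:select}.
\item The mean of the noise over each $V_j\cap I_2$ has norm at most $\varepsilon$.
\item $|\ip{u_j^*}{e_i}|\le\varepsilon$ for all $i$ and $j$, and $|\ip{u_z}{e_i}|\le\varepsilon$ for all $z$ and all $i\in I_3$. The second bound uses that $u_z$ is independent of the noise on $I_3$.
\end{enumerate}

\emph{Clean points are accepted.} Let $z\in\cL$ be within $\varepsilon$ of $c_j$. Every signal outside $V_j$ puts weight at least $1/3$ on the other centers, so it satisfies $\ip{u_j^*}{\theta_i-c_j}\le-\gamma/3$. By item 2, no point of $V_j$ appears in the second line of~\eqref{eq:program}. Hence $u_j^*$ is feasible. Whichever solution $u_z$ is found, every $i\in V_j\cap I_3$ has $\ip{u_z}{x_i-z}\ge-2\varepsilon$.

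\emph{Outliers are rejected.} Take any $z$ for which $u_z$ exists. Averaging the first line of~\eqref{eq:program} over a community gives $\ip{u_z}{c_j-z}\le3\varepsilon$ for all $j$. The centers are at least $\gamma$ apart, so at most one is within $3\varepsilon$ of $z$. For every other center, all of $V_j\cap I_2$ appears in the second line, and averaging gives $\ip{u_z}{c_j-z}\le-19\varepsilon$. An outlier $i\in I_3$ puts weight at least $1/3$ on such centers. Therefore
\[
\ip{u_z}{x_i-z}\le\tfrac23\cdot3\varepsilon-\tfrac13\cdot19\varepsilon+\varepsilon<-2\varepsilon .
\]

Since $k\le1/w$, the three rotations and the final grouping fail with total probability less than $w$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

For the first part we use two random configurations. First let the $\theta_i$ be independent and uniform on $\{\pm av\}$, where $v$ is a fixed unit vector and $a=\sigma\sqrt{\log n}$. With probability $1-o(1)$ both values occur at least $n/4$ times, and then all $\rho_i(w)$ vanish. The best guess of each sign is wrong with probability $\Pr[\cN(0,1)>\sqrt{\log n}]\ge n^{-2/3}$, independently over $i$. So any estimator gets all signs right with probability $o(1)$, and a wrong sign costs an error of at least $a$.

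Next let all $nd$ signal coordinates be independent and uniform on $\{\pm\rho/(2\sqrt d)\}$, so that $\rho_i(w)\le\rho$. Given the data, the signs are independent. With probability $1-o(1)$, a constant fraction of the observed entries have absolute value at most $\sigma$, and for each of these the posterior odds of the sign lie in $[1/e,e]$. So with probability $1-o(1)$ any estimator gets a constant fraction of the signs wrong. Then $\frac1n\sum_i\|\hat\theta_i-\theta_i\|^2\ge c\rho^2$. We use the configuration with the larger error and fix the signals by averaging.

For the second part, the signals have covariance $\sigma^2P$, where $P$ is a projection of rank $k-1$. If $f(x)=Ax+b$, the mean squared error is at least
\[
\sigma^2\|(I-A)P\|_F^2+\sigma^2\|AP\|_F^2\ge\frac{\sigma^2}{2}\|P\|_F^2=\frac{(k-1)\sigma^2}{2}.
\]
This completes the proof. \qed

\section{Future directions}
\label{app:future}

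We have shown that a point can be denoised efficiently as soon as enough other points have nearby signals, whatever else the dataset contains. Two questions remain.

i) What is the best exponent of $1/w$ in~\eqref{eq:standing} for polynomial-time algorithms? A small exponent would be needed before the method could be tried on single-cell data.

ii) Does Theorem~\ref{thm:outlier} hold in the product model without incoherence, when the centers are spatially unique and have bounded entries?

\end{document}
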